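\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bi}{\mathbf i}
\newcommand{\fc}{\mathfrak c}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A converse to the anisotropic Mar\v cenko--Pastur law for Gaussian data, and the exact minimax constant for the population eigenvector spectral distribution}
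\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvector empirical spectral distribution (VESD) of a sample covariance matrix is approximated by the anisotropic Mar\v cenko--Pastur (MP) law. We prove a converse. Consider $N$ real Gaussian samples in dimension $M\asymp N$ with covariance $0<\Sigma\le I$. Take two unit vectors in the span of the population eigenvectors whose eigenvalues are bounded away from zero and uniformly below the outlier threshold. The laws of their VESDs merge in total variation if the two MP laws are within Kolmogorov distance $N^{-1/2-\epsilon}$, and they become singular if that distance exceeds $N^{-1/2+\epsilon}$. We then find the exact asymptotic minimax risk, in Wasserstein distance, for estimating the spectral measure of $\Sigma$ at a given unit vector. If $M/N\to\gamma\in(0,\infty)$, the risk over all $0<\Sigma\le I$ is $(\fc(\gamma)+o(1))/\log N$, where $\fc(\gamma)$ is the value of an extremal problem for holomorphic maps. It is attained whenever the standardized data have independent coordinates with bounded fourth moments. We show that $\fc(\gamma)\sim\pi^2\sqrt\gamma/(\sqrt2\,e)$ as $\gamma\to0$ and $\fc(\gamma)\sim(\pi/4)\log\gamma$ as $\gamma\to\infty$.
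\end{abstract}

\section{Introduction and main results}

Let $\by_1,\dots,\by_N\in\R^M$ be independent centered observations with covariance $\Sigma$, and let $Q:=N^{-1}\sum_\alpha\by_\alpha\by_\alpha^\top$. Principal component analysis uses the eigenvectors of $Q$ in place of those of $\Sigma$. When $M$ is comparable to $N$, a typical sample eigenvector is spread over many population eigenvectors, and this substitution fails. One can still ask how a given unit vector $\bu$, such as a coordinate, a portfolio or a steering vector, is distributed among the population eigenspaces. If $\Sigma=\sum_i\sigma_i\mathbf w_i\mathbf w_i^\top$ is a spectral decomposition, the answer is the probability measure
\[
\mu_{\Sigma,\bu}:=\sum_{i=1}^M\langle\mathbf w_i,\bu\rangle^2\delta_{\sigma_i},
\]
which we call the \emph{population VESD}. It determines every quadratic form $\langle\bu,f(\Sigma)\bu\rangle$.

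Its sample counterpart is the \emph{eigenvector empirical spectral distribution} (VESD)
\[
F_{Q,\bu}(x):=\langle\bu,\mathbf 1_{(-\infty,x]}(Q)\bu\rangle .
\]
Its study began with the question of whether sample eigenvectors are asymptotically Haar distributed \cite{Sil,BMP,XQB}. For general $\Sigma$ it is close to a deterministic distribution function $F_{1c,\bu}$, the anisotropic Mar\v cenko--Pastur (MP) law \cite{KY}. Xi, Yang and Yin \cite{XYY} proved that, with probability tending to one,
\begin{equation}\label{XYY}
\|F_{Q,\bu}-F_{1c,\bu}\|:=\sup_x|F_{Q,\bu}(x)-F_{1c,\bu}(x)|\le N^{-1/2+\epsilon}.
\end{equation}
They assume that the spectrum is regular, that $M/N$ stays away from $1$, and that either the data are Gaussian or $\Sigma$ is diagonal and eight moments are bounded. Fluctuations of the VESD were found in \cite{Yang}, and individual overlaps were estimated in \cite{LP}.

Because $F_{1c,\bu}$ is an explicit transform of $\mu_{\Sigma,\bu}$, it was proposed in \cite[Section 2.2.3]{XYY} to use \eqref{XYY} for inference on the population eigenvectors. This raises two questions. First, the VESD consists of order $N$ random weights, and \eqref{XYY} uses only their partial sums. Does the fine structure of the weights carry more information? Second, how accurately can $\mu_{\Sigma,\bu}$ be recovered?

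Earlier work provides estimators. Mestre \cite{Mestre} estimated the mass of an eigenvalue cluster that stays separated in the sample spectrum. Hong, Li and Pan \cite{HLP} estimated the whole population VESD consistently in Wasserstein distance. They adapted the moment method of Kong and Valiant \cite{KV17} for the eigenvalue distribution. Efficient estimators of $\langle\bu,f(\Sigma)\bu\rangle$ for smooth $f$, and of linear forms of eigenvectors, are known when the dimension or effective rank is sufficiently small compared with $N$ \cite{Kol,KLN}. Optimality for related functionals in linear regression is studied in \cite{KV18,Lu}. We know of no published converse to \eqref{XYY}, and of no published exact minimax constant for the population VESD.

This paper answers the first question for Gaussian data and directions that avoid outliers and very small eigenvalues. Up to a factor $N^\epsilon$, two such directions can be distinguished only if their MP laws differ by $N^{-1/2}$. It also answers the second question, including the constant, for Wasserstein loss and $M/N\to\gamma\in(0,\infty)$.

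\subsection{Main results}

\begin{assm}\label{assm}
Fix a constant $0<\tau\le1/3$.

(i) $\by_\alpha=\Sigma^{1/2}\mathbf x_\alpha$, where $\mathbf x_1,\dots,\mathbf x_N$ are i.i.d. Their coordinates are real and independent, with mean $0$, variance $1$ and fourth moment at most $\tau^{-1}$.

(ii) $\tau\le M/N\le\tau^{-1}$.

(iii) $\Sigma$ is deterministic and $0<\Sigma\le I$.
\end{assm}

We say that the data are Gaussian if $\mathbf x_\alpha\sim\mathcal N(0,I)$. We write $Y:=(\by_1,\dots,\by_N)$ and $H_\Sigma:=M^{-1}\sum_i\delta_{\sigma_i}$, and $F_Q$ denotes the empirical eigenvalue distribution of $Q$.

For $z\in\C_+$, let $m_{2c}(z)$ be the unique solution in $\C_+$ of the first equation below (see \cite{SC}). The second equation defines $F_{1c,\bu}$:
\begin{equation}\label{MP}
\frac1{m_{2c}}=-z+\frac1N\sum_i\frac{\sigma_i}{1+m_{2c}\sigma_i},\qquad
\int\frac{\dd F_{1c,\bu}(x)}{x-z}=-\frac1z\int\frac{\mu_{\Sigma,\bu}(\dd t)}{1+m_{2c}(z)t}.
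\end{equation}
For $\gamma>0$ and a probability measure $H$ on $[0,1]$, set
\[
\Phi_\Sigma(z):=\frac1N\sum_i\frac{\sigma_i^2}{|z-\sigma_i|^2},\qquad
\Phi_{\gamma,H}(z):=\gamma\int_{(0,1]}\frac{t^2H(\dd t)}{|z-t|^2},\qquad
\Omega_{\gamma,H}:=\{z\in\C:\Phi_{\gamma,H}(z)>1\}.
\]
Sets of this form are familiar from free convolution \cite{Biane}.

\begin{defn}[Subcritical vectors]
A number $t\in[\tau,1]$ is \emph{$\tau$-subcritical} if $\Phi_\Sigma(t+\ii\tau)\ge1$. A unit vector $\bu$ is $\tau$-subcritical if every atom of $\mu_{\Sigma,\bu}$ is.
\end{defn}

\begin{rem}
Suppose that $M/N\to\gamma$ and $H_\Sigma\to H$. Any compact subset of $\Omega_{\gamma,H}\cap(0,1]$ consists of $\tau$-subcritical points when $\tau$ is small and $N$ is large. This covers the positive atoms of $H$, the closed intervals in $(0,1]$ on which $H$ has a density bounded below, and spikes strictly below the outlier threshold. For $H=\delta_\sigma$, the set $\Omega_{\gamma,H}$ is the disc $|z-\sigma|<\sigma\sqrt\gamma$, whose right endpoint is the threshold of \cite{BBP}. If all eigenvalues of $\Sigma$ are $\tau$-subcritical, then so is every unit vector.
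\end{rem}

For Gaussian data, let $d_\Sigma(\bu,\bv)$ be the total variation distance between the laws of $(F_Q,F_{Q,\bu})$ and $(F_Q,F_{Q,\bv})$. Section \ref{sec_app} explains why this quantity governs all procedures when the eigenvectors of $\Sigma$ are unknown.

\begin{thm}[Converse to the anisotropic MP law]\label{thm_converse}
Suppose that Assumption \ref{assm} holds and the data are Gaussian. Let $\bu,\bv$ be $\tau$-subcritical unit vectors, and put $\delta:=\|F_{1c,\bu}-F_{1c,\bv}\|$. For every $\epsilon>0$ and $N\ge N_0(\tau,\epsilon)$,
\begin{equation}\label{converse}
1-\frac{N^{\epsilon}}{N\delta^2}\le d_\Sigma(\bu,\bv)\le N^{1/2+\epsilon}\big(\delta+N^{-1}\big).
\end{equation}
\end{thm}

The lower bound is a counterpart of \eqref{XYY}. The upper bound is the converse. It does not require $\bu$ and $\bv$ to be close, and they may be orthogonal.

We turn to estimation in the Wasserstein distance $W_1$. Let $\mathbb S:=\{w\in\C:|\Im w|<1\}$. With $\sup\emptyset:=0$, define
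\begin{equation}\label{defc}
\begin{split}
\fc(\gamma,H)&:=\pi\sup\big\{|\varphi'(0)|:\ \varphi:\mathbb S\to\Omega_{\gamma,H}\text{ holomorphic},\ \varphi(\R)\subset[0,1]\big\},\\
\fc(\gamma)&:=\sup_H\fc(\gamma,H).
\end{split}
\end{equation}
An estimator is a measurable function of $(Y,\bu)$ whose values are probability measures on $[0,1]$.

\begin{thm}[Exact minimax constant]\label{thm_minimax}
Let $M/N\to\gamma\in(\tau,\tau^{-1})$, and let $\bu\equiv\bu_N$ be known unit vectors.

(i) There is an estimator $\hat\mu$ such that, for every $H$ and every sequence of models satisfying Assumption \ref{assm} with $H_\Sigma\to H$,
\[
\limsup_{N\to\infty}\ (\log N)\,\E W_1(\hat\mu,\mu_{\Sigma,\bu})\le\fc(\gamma,H).
\]

(ii) For Gaussian data and every $H$,
\[
\liminf_{N\to\infty}\ (\log N)\inf_{\hat\mu}\sup_{\substack{0<\Sigma\le I\\ W_1(H_\Sigma,H)\le N^{-1/2}}}\E W_1(\hat\mu,\mu_{\Sigma,\bu})\ge\fc(\gamma,H).
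\]

(iii) For Gaussian data,
\begin{equation}\label{minimax}
\lim_{N\to\infty}\ (\log N)\inf_{\hat\mu}\sup_{0<\Sigma\le I}\E W_1(\hat\mu,\mu_{\Sigma,\bu})=\fc(\gamma).
\end{equation}
The limit is unchanged if the supremum also runs over all laws allowed in Assumption \ref{assm}(i).
\end{thm}

\begin{thm}[Size of the constant]\label{thm_const}
For every $\gamma>0$,
\begin{gather}
\big(1-2\sqrt{2\gamma}\big)\frac{\pi^2\sqrt\gamma}{\sqrt2\,e}\le\fc(\gamma)\le\frac{\pi^2\sqrt\gamma}{\sqrt2\,e},\label{smallg}\\
\frac\pi4\log\gamma\le\fc(\gamma)\le\frac\pi2\log\big(2+4\sqrt\gamma\big).\label{largeg}
\end{gather}
\end{thm}

\begin{rem}
No regularity of the edges or of the bulk is assumed, and $M=N$ is allowed. Theorem \ref{thm_minimax} needs no subcriticality. On the other hand, Theorem \ref{thm_converse} is proved only for Gaussian data. We have no closed form for $\fc(\gamma)$ at a fixed $\gamma$, and we make no claim about the cost of computing $\hat\mu$.
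\end{rem}

\begin{rem}
The main new step is an exact identity. The derivatives of the power function of an arbitrary invariant test along self-avoiding paths are divided differences of a single polynomial. Interpolation at random nodes then produces an almost holomorphic extension to $\Omega_{\gamma,H}$.

Several other ideas are borrowed. Bounds based on higher derivatives of the likelihood go back to Bhattacharyya \cite{Bhat}. Likelihood ratios for subcritical spikes were analyzed in \cite{OMH}, and through cycles in \cite{BM}. Pairing polynomial approximation with moment matching follows \cite{LNS,CL}, and the path statistics in our estimator are symmetrized versions of those in \cite{KV17,KV18}. The proof of \eqref{smallg} uses the classical length--area method \cite{Jenkins}.
\end{rem}

Section \ref{sec_app} gives examples and statistical consequences. Section \ref{sec_main} derives Theorems \ref{thm_converse} and \ref{thm_minimax} from two estimates, Theorems \ref{thm_key} and \ref{thm_est}. The first of these is the core of the paper and is proved in Section \ref{sec_key}. Theorems \ref{thm_est} and \ref{thm_const} are proved in the appendix.

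\section{Examples and applications}\label{sec_app}

\subsection{Examples}

Suppose that $\Omega_{\gamma,H}\cap\R\subset[0,1]$. The map $w\mapsto\tanh(\pi w/4)$ sends $\mathbb S$ onto the unit disc. By the Schwarz lemma, $\fc(\gamma,H)$ is therefore $\pi^2/4$ times the largest conformal radius of $\Omega_{\gamma,H}$ at a real point. For example, if $\gamma\le1$ and $\sigma(1+\sqrt\gamma)\le1$, then
\[
\fc(\gamma,\delta_\sigma)=\frac{\pi^2}4\,\sigma\sqrt\gamma .
\]
Since $\pi^2/4\approx2.467$ and $\pi^2/(\sqrt2e)\approx2.567$, a white background is not least favorable for small $\gamma$. The asymptotically least favorable spectrum used in our proof is a rescaled copy of
\begin{equation}\label{nustar}
\nu_*(\dd t):=\frac1\pi\Big(\sqrt2\operatorname{arccosh}\frac{\sqrt2}{|t|}-\sqrt{2-t^2}\Big)\mathbf 1_{|t|<\sqrt2}\,\dd t .
\end{equation}

\subsection{Statistical applications}

In this subsection the data are Gaussian.

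\subsubsection{Tests with unknown eigenvectors}

A statistic $\mathsf T$ is \emph{invariant} if $\mathsf T(OY,O\bu)=\mathsf T(Y,\bu)$ for all $O\in O(M)$. An invariant test is an invariant statistic with values in $[0,1]$. We have
\begin{equation}\label{invariant}
d_\Sigma(\bu,\bv)=\sup_{\mathsf T}\big|\E\mathsf T(Y,\bu)-\E\mathsf T(Y,\bv)\big|,
\end{equation}
where the supremum is over invariant tests. Indeed, averaging $\mathsf T(YO',\bu)$ over $O'\in O(N)$ preserves its expectation and gives an invariant function of $(Q,\bu)$. The pair $(F_Q,F_{Q,\bu})$ determines $(Q,\bu)$ up to a rotation.

Now fix the direction of interest $\bu_0$, and let $O$ be uniform among the orthogonal matrices with $O\bu=\bu_0$. Given $O$, the matrix $OY$ is a sample with covariance $O\Sigma O^\top$, and $\mu_{O\Sigma O^\top,\bu_0}=\mu_{\Sigma,\bu}$. For any event $\mathcal E$, the probability over $O$ that $OY\in\mathcal E$ is an invariant test. Hence the two laws of $OY$ obtained from $\bu$ and from $\bv$ are within total variation distance $d_\Sigma(\bu,\bv)$.

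Let $\theta$ be a functional of the population VESD with values in a metric space. Le Cam's two-point argument shows that every estimator $\hat\theta$ satisfies
\begin{equation}\label{lecam}
\sup_{\Sigma'=O\Sigma O^\top}\E_{\Sigma'}\dist\big(\hat\theta,\theta(\mu_{\Sigma',\bu_0})\big)\ge\frac{1-d_\Sigma(\bu,\bv)}2\,\dist\big(\theta(\mu_{\Sigma,\bu}),\theta(\mu_{\Sigma,\bv})\big).
\end{equation}

\subsubsection{Optimality of fitting the VESD}

Suppose that the eigenvalues of $\Sigma$ are known and $\tau$-subcritical, and that its eigenvectors are unknown. In the spirit of \cite{DL}, define the modulus of continuity
\[
\mathfrak m(\delta):=\sup\big\{\dist\big(\theta(\mu_{\Sigma,\bu}),\theta(\mu_{\Sigma,\bv})\big):\ \|F_{1c,\bu}-F_{1c,\bv}\|\le\delta\big\}.
\]
By \eqref{converse} and \eqref{lecam}, the maximal risk of any estimator is at least $(\frac12-o(1))\,\mathfrak m(N^{-1/2-\epsilon})$. Conversely, choose $\bv$ to minimize $\|F_{Q,\bu_0}-F_{1c,\bv}\|$ and report $\theta(\mu_{\Sigma,\bv})$. Whenever \eqref{XYY} holds, the error is at most $\mathfrak m(2N^{-1/2+\epsilon})$. Thus, for every functional, fitting the VESD in Kolmogorov distance is optimal up to a factor $N^{O(\epsilon)}$ in the noise level.

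\section{Proof of Theorems \ref{thm_converse} and \ref{thm_minimax}}\label{sec_main}

The letters $C,c$ denote positive constants that do not depend on $N$.

\subsection{Two estimates}

Write $\Phi=\Phi_{\gamma,H}$ and $\Omega=\Omega_{\gamma,H}$. Let $\mathcal K_H:=\overline\Omega\cup[0,1]$, and let $\mathcal K_H^r$ be its open $r$-neighborhood. The function $\Phi$ is lower semicontinuous, and it is continuous off $[0,1]$. Unless $H=\delta_0$, in which case $\Omega=\emptyset$, it strictly decreases as $z$ moves vertically away from $\R$, or along $\R$ away from $[0,1]$. This has the following consequences.
\begin{itemize}
\item[(G1)] $\Omega$ is open and lies in $\{z:\dist(z,[0,1])<\sqrt\gamma\}$. Outside $\mathcal K_H$ we have $\Phi<1$.
\item[(G2)] $\mathcal K_H^r$ is a union of vertical segments centered on a real interval. It is therefore simply connected, and its closure has connected complement.
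\item[(G3)] If $\Phi\ge1$ at all nonreal points of an open set, then that set lies in $\Omega$.
\item[(G4)] For each compact subset of $\Omega$ there is $\eta>0$ such that, on that subset,
\[
\gamma\int\frac{t^2H(\dd t)}{|z-t|^2+\eta^2}>1+3\eta .
\]
Indeed, the open sets defined by this inequality increase to $\Omega$ as $\eta\downarrow0$.
\end{itemize}

Given $\Sigma,\bu,\bv$, we write
\[
G(z):=\int\frac{(\mu_{\Sigma,\bv}-\mu_{\Sigma,\bu})(\dd t)}{z-t}.
\]

\begin{thm}[Indistinguishability]\label{thm_key}
Fix $\eta>0$, a compact set $K\subset(0,1]$, and a function $\chi\in C_c^\infty(\C)$ equal to $1$ near $K$. Suppose that Assumption \ref{assm} holds, the data are Gaussian and $\Sigma$ is diagonal. Let $A\subset\{1,\dots,M\}$ be such that $\sigma_a\in K$ for all $a\in A$ and
\begin{equation}\label{room}
\Psi(z):=\frac1N\sum_{i\notin A}\frac{\sigma_i^2}{|z-\sigma_i|^2+\eta^2}\ge1+\eta,\qquad z\in\supp\chi .
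\end{equation}
Then, for all unit vectors $\bu,\bv$ supported on $A$ and all $N\ge N_0$,
\[
d_\Sigma(\bu,\bv)\le C\sqrt N\sup_{\supp\nabla\chi}|G|+N^{-1}.
\]
Here $C$ and $N_0$ depend only on $\tau,\eta,K,\chi$.
\end{thm}

\begin{thm}[Estimation of analytic functionals]\label{thm_est}
Suppose that Assumption \ref{assm} holds.

(i) Fix $\gamma$, $H$ and $D=\mathcal K^r_H$. There are $r_1,C,N_0>0$ with the following property. For every bounded holomorphic function $\phi$ on $D$ there is an invariant statistic $\hat L(\phi)$ such that
\[
\E\Big|\hat L(\phi)-\int\phi\,\dd\mu_{\Sigma,\bu}\Big|^2\le\frac CN\sup_D|\phi|^2
\]
for all unit vectors $\bu$, whenever $N\ge N_0$, $|M/N-\gamma|\le r_1$ and $W_1(H_\Sigma,H)\le r_1$.

(ii) For each $r>0$ there is an estimator $\hat H$ with $\mathbb P(W_1(\hat H,H_\Sigma)>r)\le C/N$, where $C$ depends only on $r$ and $\tau$.
\end{thm}

\subsection{The converse to the anisotropic MP law}

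\begin{proof}[Proof of Theorem \ref{thm_converse}]
Any sequence of counterexamples has a subsequence along which $M/N\to\gamma$ and $H_\Sigma\to H$. It therefore suffices to prove \eqref{converse} for large $N$ along such a sequence. We may take $\epsilon<1/2$ and obtain $CN^{2\epsilon}$ in place of $N^\epsilon$.

The set $K:=\{t\in[\tau/2,1]:\Phi(t+\ii\tau/2)\ge1\}$ is a compact subset of $\Omega$. A $\tau$-subcritical $t$ satisfies $\Phi_\Sigma(t+\ii\tau/2)\ge1+c$. Hence $[t-c',t]\subset K$ for some $c'>0$ and all large $N$. Put $r_0:=\dist(K,\Omega^c)/2$ and $R_0:=2+\tau^{-1/2}$. For $0<r<\min(r_0,1)$, define the compact sets
\begin{align*}
\mathcal L&:=\{z:|z|\le R_0,\ \dist(z,\Omega^c)\le r\},\\
Z&:=\{z_0+\ii y:\ z_0\notin\Omega,\ \Im z_0\ge0,\ |z_0|\le R_0+1,\ r\le y\le r_0\}.
\end{align*}
Then $Z\subset\C_+$ and $\Phi<1$ on $Z$, so $Z$ does not meet $\mathcal K_H$.

\emph{Step 1: comparison of $G$ with $\delta$.} We claim that, for $r$ small enough,
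\begin{equation}\label{three}
\sup_{\mathcal L}|G|\le C\Big(\sup_Z|G|\Big)^{1-\epsilon},\qquad \sup_Z|G|\le C\delta,\qquad \delta\le C\sup_{\mathcal L}|G|.
\end{equation}

Let $z\in\mathcal L$, and choose $z_0\notin\Omega$ with $|z-z_0|\le r$. By symmetry we may assume $\Im z_0\ge0$. In the disc of radius $r_0$ about $z_0$, the function $G$ is holomorphic and bounded by $2/r_0$. By Beurling's estimate, the harmonic measure at $z$ of the slit $z_0+\ii[r,r_0]$ in this disc is at least $1-C\sqrt{r/r_0}$. This exceeds $1-\epsilon$ for small $r$. The two-constants theorem \cite{Ransford} gives the first inequality.

For $\omega\in\C_+$, put $z(\omega):=\omega+N^{-1}\sum_i\sigma_i\omega/(\omega-\sigma_i)$. Then
\begin{equation}\label{Imz}
\Im z(\omega)=(1-\Phi_\Sigma(\omega))\Im\omega .
\end{equation}
For $\omega\in Z$ and large $N$ we thus have $\Im z(\omega)\ge c$, and $m_{2c}(z(\omega))=-1/\omega$ by uniqueness. By \eqref{MP}, the Stieltjes transform of $F_{1c,\bv}-F_{1c,\bu}$ at $z(\omega)$ equals $-\omega G(\omega)/z(\omega)$. Integration by parts bounds it by $\pi\delta/\Im z(\omega)$. This gives the second inequality.

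On $(0,\infty)$, the function $m_{2c}$ has continuous boundary values and the deformed MP law has density $\pi^{-1}\Im m_{2c}$ \cite{SC}. Summing \eqref{MP} over an orthonormal basis shows that $F_{1c,\bu}$ is absolutely continuous there with respect to that law. Let $x>0$ satisfy $\Im m_{2c}(x)>0$, and set $\omega=-1/m_{2c}(x)$. By \eqref{Imz}, $\Phi_\Sigma(\omega)=1$. By (G4), the disc of radius $r/2$ about $\omega$ therefore lies in $\mathcal L$ for large $N$. The densities $\rho_\bu,\rho_\bv$ of $F_{1c,\bu},F_{1c,\bv}$ satisfy
\[
\rho_\bu(x)=\frac{\Im\omega}{\pi x}\int\frac{t\,\mu_{\Sigma,\bu}(\dd t)}{|\omega-t|^2}\ge c\,\frac{\Im\omega}x,\qquad
|\rho_\bv(x)-\rho_\bu(x)|=\frac{|\Im(\omega G(\omega))|}{\pi x}\le C\,\frac{\Im\omega}x\sup_{\mathcal L}|G|.
\]
The last bound is immediate if $\Im\omega\ge r/4$. Otherwise it follows from Cauchy's estimate, because $zG(z)$ is real for real $z$. Since $\delta\le\int_0^\infty|\rho_\bv-\rho_\bu|$ and $\int_0^\infty\rho_\bu\le1$, the third inequality follows.

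\emph{Step 2: the lower bound.} We may assume $\delta\ge N^{-1/2}$. By \eqref{three}, some $\omega\in Z$ has $|G(\omega)|\ge c\delta^{1/(1-\epsilon)}\ge cN^{-\epsilon}\delta$. Apply Theorem \ref{thm_est}(i) to $\phi(t)=(\omega-t)^{-1}$, on a neighborhood of $\mathcal K_H$ at positive distance from $Z$. Test whether $\hat L(\phi)$ is closer to $\int\phi\,\dd\mu_{\Sigma,\bu}$ or to $\int\phi\,\dd\mu_{\Sigma,\bv}$. By Chebyshev's inequality, both error probabilities are at most $CN^{2\epsilon-1}\delta^{-2}$. Now use \eqref{invariant}.

\emph{Step 3: the upper bound after rounding the spectrum.} We may assume that $\Sigma$ is diagonal. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\{z:\dist(z,\Omega^c)\ge r\}$, so that $\supp\nabla\chi\subset\mathcal L$. Take $\eta$ from (G4) for the set $\supp\chi$, and put $m:=2\eta^{-3}$.

Let $\mathcal A$ be the set of indices $i$ for which $\sigma_i$ is $\tau$-subcritical. Both $\bu$ and $\bv$ are supported on $\mathcal A$. For $i\in\mathcal A$, let $\sigma_i^0\in K$ be $\sigma_i$ rounded down to a multiple of $m/N$. For $T\subset\mathcal A$, let $\Sigma_T$ be obtained from $\Sigma$ by replacing $\sigma_i$ with $\sigma_i^0$ for all $i\in\mathcal A\setminus T$.

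Suppose that $|T|\le N/m$. The entries of $\Sigma_T$ indexed by $\mathcal A$ then take at most $2N/m$ values. Let $A\subset\mathcal A$ contain one index for each value. Rotating $\bu$ and $\bv$ separately inside the eigenspaces of $\Sigma_T$ changes neither their population VESDs nor $d_{\Sigma_T}(\bu,\bv)$. In this way we can make both vectors supported on $A$.

Omitting the indices in $A$ lowers the sum in \eqref{room} by at most $2/(m\eta^2)=\eta$, and rounding changes it by $O(N^{-1})$. So \eqref{room} holds for $\Sigma_T$ and large $N$. Rounding also changes $G$ by $O(N^{-1})$ on $\mathcal L$. Theorem \ref{thm_key} and \eqref{three} give
\begin{equation}\label{rounded}
d_{\Sigma_T}(\bu,\bv)\le C\delta_1\quad\text{for }|T|\le N/m,\qquad\text{where }\delta_1:=\sqrt N\big(\delta^{1-\epsilon}+N^{-1}\big).
\end{equation}

\emph{Step 4: extrapolation to $\Sigma$.} Let $\mathsf T$ be an invariant test and put $U:=\mathsf T(Y,\bu)-\mathsf T(Y,\bv)$, so that $|U|\le1$. Let $L_i$ be the likelihood ratio of the $i$-th row of $Y$ with variance $\sigma_i$ against variance $\sigma_i^0$. Consider the polynomial
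\[
P(p):=\sum_{T\subset\mathcal A}p^{|T|}(1-p)^{|\mathcal A|-|T|}\,\E_{\Sigma_T}U
=\E_{\Sigma_\emptyset}\Big[U\prod_{i\in\mathcal A}\big(1+p(L_i-1)\big)\Big].
\]
Under $\Sigma_\emptyset$ the $L_i$ are independent with mean $1$, and
\[
\E_{\Sigma_\emptyset}(L_i-1)^2=\big(1-(\sigma_i/\sigma_i^0-1)^2\big)^{-N/2}-1\le C/N.
\]
The Cauchy--Schwarz inequality gives $|P(p)|\le e^{C|p|^2}$ for all $p\in\C$.

For $0\le p\le p_0:=\tau/(2m)$, the sets with $|T|>N/m$ have total weight at most $e^{-cN}$. Hence $|P(p)|\le C\delta_1$ by \eqref{rounded}. The harmonic measure at $1$ of $[0,p_0]$ in $\{|p|<R\}\setminus[0,p_0]$ tends to $1$ as $R\to\infty$. Fix $R$ so that it is at least $1-\epsilon$. Since $\delta_1\ge N^{-1/2}$, the two-constants theorem yields
\[
|\E_\Sigma U|=|P(1)|\le CN^{\epsilon/2}\delta_1\le CN^{1/2+2\epsilon}\big(\delta+N^{-1}\big).
\]
By \eqref{invariant}, this completes the proof.
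\end{proof}

\subsection{The minimax constant}

\begin{proof}[Proof of Theorem \ref{thm_minimax}(ii)]
Let $\varphi$ be admissible in \eqref{defc} with $\varphi'(0)\ne0$, and fix $0<\epsilon\le1/8$. We use $\varphi$ only near the compact rectangle
\[
\mathcal R:=\{w:|\Re w|\le\epsilon^{-1/2}+1,\ |\Im w|\le1-\epsilon\}.
\]
Replacing $\varphi$ by $(1-\epsilon')\varphi+\epsilon'$ with $\epsilon'>0$ arbitrarily small, we keep $\varphi(\mathcal R)\subset\Omega$ and ensure that $K:=\varphi(\mathcal R\cap\R)\subset(0,1]$. Set
\[
k:=\big(\tfrac12+4\epsilon\big)\log N,\qquad w_j:=\pi j/k,\qquad b(w):=N^{-\epsilon w^2}.
\]
Choose an integer $J$ with $\epsilon^{-1/2}\le\pi(J+\frac12)/k\le\epsilon^{-1/2}+1$. For $\phi$ holomorphic near $\mathcal R$, the residue theorem gives
\begin{equation}\label{alternate}
\Big|\sum_{|j|\le J}(-1)^jb(w_j)\phi(w_j)\Big|=\Big|\frac1{2\pi\ii}\oint\frac{k\,b(w)\phi(w)}{\sin kw}\,\dd w\Big|\le CN^{-1/2-\epsilon}\sup_{\mathcal R}|\phi| .
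\end{equation}
Here the contour is the boundary of $\{|\Re w|\le\pi(J+\frac12)/k,\ |\Im w|\le1-\epsilon\}$. On its horizontal sides, $|b|\le N^\epsilon$ and $|\sin kw|\ge cN^{1/2+3\epsilon}$. On its vertical sides, $|b|\le N^{-1+\epsilon}$ and $|\sin kw|\ge1$.

Let $\Sigma$ be diagonal, with the entries $\varphi(w_j)$, $|j|\le J$, on an index set $A$. Let its other entries be the quantiles of $H$, raised to $N^{-1}$ where they are smaller. Since $|A|=O(\log N)$, we have $W_1(H_\Sigma,H)\le N^{-1/2}$ for large $N$. Let $\bu$ be the unit vector whose squared coordinates are proportional to $b(w_j)$ for even $j$ and vanish elsewhere. Define $\bv$ in the same way with odd $j$.

Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\varphi(\mathcal R)$. By (G4), condition \eqref{room} holds for some $\eta>0$ and large $N$. The normalizing sum for $\bu$ is at least $b(0)=1$. By \eqref{alternate} with $\phi=1$, the one for $\bv$ differs from it by $O(N^{-1/2-\epsilon})$. Applying \eqref{alternate} to $\phi=(z-\varphi)^{-1}$ then shows that $|G|\le CN^{-1/2-\epsilon}$ on $\supp\nabla\chi$. Theorem \ref{thm_key} gives $d_\Sigma(\bu,\bv)\to0$.

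Both population VESDs put mass $1-o(1)$ on the indices with $|w_j|\le(\log N)^{-1/4}$. In that range, each even atom is at distance at least $(1-o(1))\pi|\varphi'(0)|/k$ from each odd atom. Hence
\[
W_1(\mu_{\Sigma,\bu},\mu_{\Sigma,\bv})\ge(1-o(1))\,\pi|\varphi'(0)|/k .
\]
By \eqref{lecam}, the lower limit in (ii) is at least $\pi|\varphi'(0)|/(1+8\epsilon)$. Let $\epsilon'$ and $\epsilon$ tend to zero, and take the supremum over $\varphi$.
\end{proof}

For the upper bound we need a continuity property of \eqref{defc}.

\begin{lem}\label{lem_montel}
Let $H_n\to H$ and $r_n\to0$. If $\varphi_n:\mathbb S\to\mathcal K_{H_n}^{r_n}$ are holomorphic and $\varphi_n(\R)\subset[0,1]$, then
\[
\limsup_n\ \pi\sup_\R|\varphi_n'|\le\fc(\gamma,H).
\]
In particular, $\fc(\gamma,\cdot)$ is upper semicontinuous.
\end{lem}

\begin{proof}
After real translations it suffices to consider $\varphi_n'(0)$. By (G1) and Montel's theorem we may assume that $\varphi_n\to\varphi$ locally uniformly. If $\varphi$ is constant, there is nothing to prove. Otherwise $\varphi(\mathbb S)$ is open. Each of its nonreal points is a limit of points of $\Omega_{\gamma,H_n}$, and so satisfies $\Phi_{\gamma,H}\ge1$. By (G3), $\varphi$ is admissible in \eqref{defc}.
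\end{proof}

We also use the theorem of Favard, Akhiezer and Krein \cite[Chapter 7]{DeVL}. If $g$ is $2\pi$-periodic and Lipschitz, with Fourier coefficients $\hat g(j)$, then for every integer $k\ge1$,
\begin{equation}\label{favard}
\sup_\theta\Big|g(\theta)-\sum_{|j|<k}\beta_j\hat g(j)e^{\ii j\theta}\Big|\le\frac{\pi}{2k}\operatorname{Lip}(g),\qquad \beta_0:=1,\quad\beta_j:=\frac{j\pi}{2k}\cot\frac{j\pi}{2k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_minimax}(i) and (iii)]
Fix $0<\epsilon<1/4$. We first construct an estimator that works near a given $H$. By Lemma \ref{lem_montel}, there is $D=\mathcal K_H^r$ such that $\pi\sup_\R|\varphi'|\le\fc(\gamma,H)+\epsilon$ for every holomorphic $\varphi:\mathbb S\to D$ with $\varphi(\R)\subset[0,1]$.

For some $\ell>0$ there is a conformal map $\psi$ from $D$ onto the ellipse $\{\cos w:|\Im w|<\ell\}$ with $\psi([0,1])=[-1,1]$. Indeed, by (G2) both domains have Riemann maps that commute with conjugation. It remains to match the hyperbolic distance between the endpoints of the two intervals. In the ellipse this distance takes every positive value as $\ell$ varies. Put $t(\theta):=\psi^{-1}(\cos\theta)$. Taking $\varphi(w)=t(\ell w)$ shows that
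\[
\pi\ell\,\sup_\R|t'|\le\fc(\gamma,H)+\epsilon .
\]

Let $k:=\lceil(\frac12-\epsilon)\ell^{-1}\log N\rceil$, and let $T_j$ be the Chebyshev polynomials. For $1\le j<k$, define
\[
c_j:=\int T_j\circ\psi\,\dd\mu_{\Sigma,\bu},\qquad \hat c_j:=\Re\hat L(T_j\circ\psi),\qquad \xi_H:=2\sum_{j=1}^{k-1}|\hat c_j-c_j| .
\]
On $D$ we have $|T_j\circ\psi|\le e^{j\ell}\le N^{1/2-\epsilon}$. By Theorem \ref{thm_est}(i), there is $r_H\in(0,\epsilon]$ such that $\E\xi_H\le CN^{-\epsilon}\log N$ whenever $W_1(H_\Sigma,H)\le r_H$ and $N$ is large.

Let $\tilde\mu$ be the image under $t$ of the signed measure $\pi^{-1}(1+2\sum_{j=1}^{k-1}\beta_j\hat c_j\cos j\theta)\,\dd\theta$ on $[0,\pi]$. It has total mass one. Let $f$ be $1$-Lipschitz on $[0,1]$ with $f(0)=0$. If each $\hat c_j$ were equal to $c_j$, then $\int f\,\dd\tilde\mu$ would be the $\mu_{\Sigma,\bu}(\dd x)$-integral of the sum in \eqref{favard} for $g=f\circ t$, evaluated at $\theta=\arccos\psi(x)$. Consequently
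\begin{equation}\label{bias}
\Big|\int f\,\dd(\tilde\mu-\mu_{\Sigma,\bu})\Big|\le\frac\pi{2k}\sup_\R|t'|+\xi_H\le\frac{\fc(\gamma,H)+\epsilon}{(1-2\epsilon)\log N}+\xi_H .
\end{equation}
The supremum of the left side over $f$ is the $L^1[0,1]$ distance between the two distribution functions. Truncate the distribution function of $\tilde\mu$ to take values in $[0,1]$, and rearrange it increasingly. Neither operation increases its $L^1$ distance from the distribution function of a probability measure. We obtain an estimator $\hat\mu^H$ whose $W_1$ loss is at most the right side of \eqref{bias}.

We now remove the dependence on $H$. Cover the compact space of probability measures on $[0,1]$ by finitely many balls with centers $H_l$ and radii $r_{H_l}/2$. Take $\hat H$ from Theorem \ref{thm_est}(ii) with $r=\min_lr_{H_l}/2$. Let $\hat\mu:=\hat\mu^{H_l}$, where the $l$-th ball is the first one that contains $\hat H$.

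Outside an event of probability $O(N^{-1})$, the selected index satisfies $W_1(H_\Sigma,H_l)\le r_{H_l}$. The sum of $\E\xi_{H_l}$ over all indices with this property is $o(1/\log N)$, and the loss never exceeds $1$. Thus, for $N\ge N(\epsilon)$ and uniformly over the models in Assumption \ref{assm},
\begin{equation}\label{uniform}
(\log N)\,\E W_1(\hat\mu,\mu_{\Sigma,\bu})\le\frac{\sup\{\fc(\gamma,H'):W_1(H',H_\Sigma)\le\epsilon\}+2\epsilon}{1-2\epsilon}.
\end{equation}
Let $\epsilon=\epsilon_N$ tend to zero slowly enough that \eqref{uniform} remains valid. Part (i) follows from upper semicontinuity. Part (iii) follows from \eqref{uniform} and part (ii).
\end{proof}

\section{Proof of Theorem \ref{thm_key}}\label{sec_key}

\subsection{Sketch of the proof}

Fix an invariant test $\mathsf T$. For positive definite $S$ and a unit vector $\mathbf w$, let $g(S,\mathbf w):=\E_S\mathsf T(Y,\mathbf w)$. This function is smooth in $S$, and $g(OSO^\top,O\mathbf w)=g(S,\mathbf w)$. In particular, we may assume that $\bu$ and $\bv$ have nonnegative coordinates. For $0\le s\le1$ and $a\in A$, put
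\[
\mu_a:=(1-s)u_a^2+sv_a^2,\qquad\Delta_a:=v_a^2-u_a^2,\qquad\bu_s:=\sum_{a\in A}\sqrt{\mu_a}\,\mathbf e_a .
\]
By \eqref{invariant} and integration in $s$, it suffices to show that for $0<s<1$,
\begin{equation}\label{goal}
\Big|\frac{\dd}{\dd s}g(\Sigma,\bu_s)\Big|\le C\sqrt N\sup_{\supp\nabla\chi}|G|+\frac{N^{-2}}{\sqrt{s(1-s)}} .
\end{equation}
From now on $s$ is fixed, and we write $g(S):=g(S,\bu_s)$.

The derivative in \eqref{goal} equals $\sum_a\Delta_af(\sigma_a)$ for a polynomial $f$. Invariance identifies the divided differences of $f$ with higher derivatives of $g$, and these are bounded because $|\mathsf T|\le1$. We then extend the values $f(\sigma_a)$ to a complex point $z$ by Newton interpolation at eigenvalues $\sigma_i$, $i\notin A$, drawn with probabilities $q_i$. Each new node multiplies the squared error bound by $N\sum_iq_i^2|z-\sigma_i|^2/\sigma_i^2$. Condition \eqref{room} lets us choose $q$ so that this factor is less than $1$. The extension is therefore of size $O(\sqrt N)$ and almost holomorphic, and Cauchy's formula gives \eqref{goal}.

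\subsection{Derivatives along paths and cycles}

Let $\partial_{ij}$ denote the derivative in the direction $\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$, also when $i=j$. For a multigraph $\Gamma$ on $\{1,\dots,M\}$, put
\[
\partial_\Gamma g:=\Big(\prod_{\{i,j\}\in\Gamma}\partial_{ij}\Big)g(\Sigma),\qquad \sigma(\Gamma):=\prod_{\{i,j\}\in\Gamma}\sigma_i\sigma_j ,
\]
where the products run over the edges. We use self-avoiding paths and cycles. A loop counts as a cycle of length one, and a double edge as a cycle of length two.

\begin{lem}\label{lem_bessel}
For $k\ge1$, the sum over all paths and cycles with $k$ edges satisfies
\[
\sum_\Gamma\sigma(\Gamma)|\partial_\Gamma g|^2\le2N(N+2)\cdots(N+2k-2)\le2N^ke^{k(k-1)/N}.
\]
\end{lem}

\begin{proof}
Let $X$ be a standard Gaussian $M\times N$ matrix. Let $\mathcal T$ be the symmetric tensor of derivatives of order $2k$, at $V=0$, of $V\mapsto\E\mathsf T(\Sigma^{1/2}(X+V),\bu_s)$. The Hermite expansion of $\mathsf T$ gives $\|\mathcal T\|^2\le(2k)!\,\E\mathsf T^2\le(2k)!$.

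By the heat equation for Gaussian densities, $\sqrt{\sigma_i\sigma_j}\,\partial_{ij}$ acts as $\sum_\alpha\partial_{V_{i\alpha}}\partial_{V_{j\alpha}}$. Define the tensor
\[
\mathbf c_{i_1j_1\dots i_kj_k}:=\Big(\prod_{l=1}^k\sqrt{\sigma_{i_l}\sigma_{j_l}}\,\partial_{i_lj_l}\Big)g(\Sigma),
\]
and let $\mathbf p:=(\sum_\alpha\mathbf e_\alpha\otimes\mathbf e_\alpha)^{\otimes k}\in(\R^N)^{\otimes2k}$. Then $\|\mathbf c\|^2=\langle\mathcal T,\mathbf c\otimes\mathbf p\rangle$. Since $\mathcal T$ is symmetric, we may symmetrize $\mathbf c\otimes\mathbf p$ before applying the Cauchy--Schwarz inequality. Summing over permutations $\varpi$ of the $2k$ factors, we get
\[
\|\mathbf c\|^4\le\sum_\varpi\langle\mathbf c,\varpi\mathbf c\rangle\langle\mathbf p,\varpi\mathbf p\rangle\le\|\mathbf c\|^2\sum_\varpi\langle\mathbf p,\varpi\mathbf p\rangle=\|\mathbf c\|^2\,2^kk!\,N(N+2)\cdots(N+2k-2).
\]
Here we used $\langle\mathbf p,\varpi\mathbf p\rangle\ge0$ and Wick's formula for the $k$-th moment of a $\chi_N^2$ variable. Finally, each $\Gamma$ corresponds to at least $2^{k-1}k!$ entries of $\mathbf c$.
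\end{proof}

Below, $a,b$ are indices in $A$, and $\bi=(i_1,\dots,i_k)$ is a tuple of distinct indices outside $A$. We write $f[a,\bi,b]$ for the divided difference of a polynomial $f$ at $\sigma_a,\sigma_{i_1},\dots,\sigma_{i_k},\sigma_b$, and similarly for other lists. Repeated nodes are allowed. The path through a list of vertices is denoted by $\mathsf P(\cdot)$, and the cycle by $\mathsf C(\cdot)$.

\begin{lem}\label{lem_identity}
There are polynomials $f$ and $h$ such that $\frac{\dd}{\dd s}g(\Sigma,\bu_s)=\sum_a\Delta_af(\sigma_a)$ and
\begin{align}
\partial_{\mathsf P(a,\bi,b)}g&=2\sqrt{\mu_a\mu_b}\,f[a,\bi,b] &&(a\ne b,\ k\ge0),\label{id_path}\\
\partial_{\mathsf C(a,\bi)}g&=2\mu_af[a,\bi,a]+2h'[a,\bi] &&(k\ge0),\label{id_cyc1}\\
\partial_{\mathsf C(\bi)}g&=2h'[\bi] &&(k\ge1).\label{id_cyc2}
\end{align}
\end{lem}

\begin{proof}
We first reduce to the case where $g$ is a polynomial. The function $g$ is invariant under conjugation by the stabilizer of $\bu_s$ in $O(M)$. Approximate it by polynomials in the $C^{M+1}$ norm near the compact orbit of $\Sigma$, and average over the stabilizer. This shows that the $(M+1)$-jet of $g$ at $\Sigma$ is a limit of jets of invariant polynomials. Such jets form a linear subspace of a finite-dimensional space, so the jet of $g$ is one of them.

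Every quantity in the lemma depends only on this jet. For the derivative in $s$, this follows by writing $\bu_{s+\epsilon}=O_\epsilon\bu_s$ with a smooth family of rotations, $O_0=I$, so that $g(\Sigma,\bu_{s+\epsilon})=g(O_\epsilon^\top\Sigma O_\epsilon)$. We may thus assume that $g$ is an invariant polynomial.

Let $\Pi:=I-\bu_s\bu_s^\top$. By the first fundamental theorem for the orthogonal group \cite{Procesi}, $g$ is a polynomial in the quantities
\[
\langle\bu_s,S\bu_s\rangle,\qquad\langle\Pi S\bu_s,(\Pi S\Pi)^j\Pi S\bu_s\rangle,\qquad\Tr(\Pi S\Pi)^j .
\]
Expanding $\Pi$, we write it as a polynomial in $\langle\bu_s,S^j\bu_s\rangle$ and $\Tr S^j$, $j\ge1$. Taylor expansion in these variables about their values at $\Sigma$ gives
\begin{equation}\label{linearize}
g(S)=\text{const}+\langle\bu_s,f(S)\bu_s\rangle+\Tr h(S)+\mathcal Q(S).
\end{equation}
Here $f,h$ are polynomials, and each term of $\mathcal Q$ is a multiple of a product of at least two increments of the variables. Taking $S=O_\epsilon^\top\Sigma O_\epsilon$ proves the formula for the derivative in $s$.

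Now let $\Gamma$ be one of the graphs in \eqref{id_path}--\eqref{id_cyc2}. Attach a variable $\epsilon_l$ to each edge, and perturb $\Sigma$ by $\epsilon_l$ in the corresponding direction. We work modulo the squares $\epsilon_l^2$. Then $\Tr S^j$ is a sum over closed walks, and $\langle\bu_s,S^j\bu_s\rangle$ is a sum over walks with both ends in $A$. These walks may rest at vertices, and they use each edge at most once.

The edges used by such a walk have even degree at every vertex outside $A$. For our graphs this forces the walk to use all edges or none. Every increment is therefore a multiple of $\prod_l\epsilon_l$, and $\partial_\Gamma\mathcal Q=0$.

For the linear terms in \eqref{linearize}, summing over the resting times of a walk gives the divided difference at the vertices it visits. A path is traversed from $a$ to $b$ or from $b$ to $a$, and it does not contribute to the trace. This gives \eqref{id_path}. A cycle is traversed in two directions. For a loop, the factor $2$ comes instead from the definition of $\partial_{ii}$. In the quadratic form the walk must start and end at $a$. In the trace it may start at any vertex, which then appears twice as a node. The sum of the divided differences of $h$ with each node doubled in turn is the divided difference of $h'$, as one sees by translating all the nodes. This gives \eqref{id_cyc1} and \eqref{id_cyc2}.
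\end{proof}

For a function $\phi$ on $k$-tuples of distinct indices outside $A$, define
\[
\|\phi\|_k^2:=N^{-k}\sum_{\bi}\sigma_{i_1}^2\cdots\sigma_{i_k}^2|\phi(\bi)|^2 .
\]
We also set $\Lambda_k:=(k+1)e^{k^2/N}$.

\begin{lem}\label{lem_dd}
We have
\begin{align}
\sum_{a\ne b}\mu_a\mu_b\|f[a,\cdot,b]\|_k^2&\le CN\Lambda_k^2\qquad(k\ge0),\label{dd2}\\
\sum_a\mu_a\|f[a,\cdot]\|_k^2&\le CN\Lambda_k^2\qquad(k\ge1).\label{dd1}
\end{align}
\end{lem}

\begin{proof}
The path $\mathsf P(a,\bi,b)$ has $k+1$ edges and weight $\sigma_a\sigma_b\prod_l\sigma_{i_l}^2$, and $\sigma_a,\sigma_b\ge\min K>0$. So \eqref{dd2} follows from \eqref{id_path} and Lemma \ref{lem_bessel}.

To prove \eqref{dd1}, write $\mu_a=\sum_{b\ne a}\mu_a\mu_b+\mu_a^2$, and let $\bi':=(i_1,\dots,i_{k-1})$. The recursion for divided differences gives
\begin{equation}\label{recursion}
f[a,\bi]=f[a,\bi',b]+(\sigma_{i_k}-\sigma_b)f[a,\bi,b].
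\end{equation}
Since $N^{-1}\sum_i\sigma_i^2\le\tau^{-1}$, the terms with $b\ne a$ are bounded by \eqref{dd2}.

For the remaining terms, use \eqref{recursion} with $b=a$, together with $h'[\bi]=h'[a,\bi']+(\sigma_{i_k}-\sigma_a)h'[a,\bi]$. By \eqref{id_cyc1} and \eqref{id_cyc2}, the function $h$ cancels and
\[
2\mu_af[a,\bi]=\partial_{\mathsf C(a,\bi')}g+(\sigma_{i_k}-\sigma_a)\,\partial_{\mathsf C(a,\bi)}g-\partial_{\mathsf C(\bi)}g .
\]
Take the squared norm $\|\cdot\|_k^2$ and sum over $a$. By Lemma \ref{lem_bessel}, each of the first two terms contributes at most $CN\Lambda_k^2$. A cycle of length $k$ arises from at most $2k$ tuples, so $\|\partial_{\mathsf C(\cdot)}g\|_k^2\le C\Lambda_k^2$. The third term therefore contributes at most $C|A|\Lambda_k^2\le CN\Lambda_k^2$.
\end{proof}

\subsection{Interpolation at random nodes}

For $B\subset A^c$, let $I_{a,B}$ be the Hermite interpolant of degree less than $|B|$ of the polynomial $z\mapsto(f(z)-f(\sigma_a))/(z-\sigma_a)$ at the nodes $(\sigma_i)_{i\in B}$. In particular $I_{a,\emptyset}=0$. Put $\Pi_B(z):=\prod_{i\in B}(z-\sigma_i)$. Newton's formulas read
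\begin{equation}\label{newton}
I_{a,B\cup\{i\}}-I_{a,B}=f[a,B,i]\,\Pi_B\quad(i\notin A\cup B),\qquad f[a,b]-I_{a,B}(\sigma_b)=f[a,B,b]\,\Pi_B(\sigma_b).
\end{equation}
For $p\in[0,1]^{A^c}$, let $J_a(p,z)$ be the expectation of $I_{a,B}(z)$ when each $i\notin A$ is put in $B$ independently with probability $p_i$. It is a polynomial in $(p,z)$. By \eqref{newton},
\begin{equation}\label{dJ}
\partial_{p_i}J_a(p,z)=\sum_{B\subset A^c\setminus\{i\}}\ \prod_{j\in B}p_j\prod_{j\notin A\cup B\cup\{i\}}(1-p_j)\ f[a,B,i]\,\Pi_B(z).
\end{equation}

For $i\notin A$, choose
\[
q_i(z):=\frac1{N\Psi(z)}\,\frac{\sigma_i^2}{|z-\sigma_i|^2+\eta^2},\qquad\text{so that }\sum_{i\notin A}q_i(z)=1 .
\]
Let $\rho:=(1+\eta)^{-1/2}<1$. By \eqref{room}, for $z\in\supp\chi$,
\begin{equation}\label{qbounds}
q_i+|\nabla q_i|\le\frac{C\sigma_i^2}N,\qquad N\sum_{i\notin A}\frac{q_i^2|z-\sigma_i|^2}{\sigma_i^2}\le\frac1{\Psi(z)}\le\rho^2 .
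\end{equation}

Put $n:=(\log N)^2$. For $0\le\lambda\le n$ and large $N$,
\begin{equation}\label{poisson}
\sum_{k=0}^Me^{-\lambda+C(k+1)n/N}\,\frac{(\lambda\rho)^k}{k!}\,\Lambda_{k+1}\le Ce^{-c\lambda}.
\end{equation}
To see this, fix $\rho<\rho'<1$. For $k\le\sqrt N$, the $k$-th term is at most $Ce^{-\lambda}(\lambda\rho')^k/k!$. For $\sqrt N<k\le M$, it is at most $e^{-\lambda}(Cn)^k/k!\le e^{-\lambda}2^{-k}$.

Take $z\in\supp\chi$ and $p=\lambda q(z)$, and let $\zeta_i$ be complex numbers with $|\zeta_i|\le C\sigma_i^2/N$. If $|B|=k$, the product of the factors $1-p_j$ in \eqref{dJ} is at most $e^{-\lambda+C(k+1)n/N}$. Write the sum over such $B$ as $1/k!$ times a sum over ordered tuples. The Cauchy--Schwarz inequality and \eqref{qbounds} give
\[
\Big|\sum_i\zeta_i\,\partial_{p_i}J_a(\lambda q(z),z)\Big|\le C\sum_{k}e^{-\lambda+C(k+1)n/N}\frac{(\lambda\rho)^k}{k!}\,\|f[a,\cdot]\|_{k+1}.
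\]
By \eqref{dd1} and \eqref{poisson}, we conclude that
\begin{equation}\label{gradient}
\sum_a\mu_a\Big|\sum_i\zeta_i\,\partial_{p_i}J_a(\lambda q(z),z)\Big|\le C\sqrt N\,e^{-c\lambda}.
\end{equation}

Now define the smooth function
\[
\tilde f(z):=\sum_a\mu_a(z-\sigma_a)\,J_a(nq(z),z).
\]
Since $J_a(0,z)=0$, integrating \eqref{gradient} over $\lambda\in[0,n]$ with $\zeta=q(z)$ bounds $\tilde f$. Since $J_a$ is holomorphic in its last argument, $\bar\partial:=\frac12(\partial_x+\ii\partial_y)$ acts only through $q$. So \eqref{gradient} with $\lambda=n$ and $\zeta=\bar\partial q(z)$ bounds $\bar\partial\tilde f$. We obtain
\begin{equation}\label{ftilde}
|\tilde f|\le C\sqrt N,\qquad|\bar\partial\tilde f|\le C\sqrt N\,ne^{-cn}\qquad\text{on }\supp\chi .
\end{equation}

Next we compare $\tilde f$ with $f$ at the points $\sigma_b\in K$. By the second identity in \eqref{newton},
\[
\varepsilon_b:=f(\sigma_b)-\sum_a\mu_af(\sigma_a)-\tilde f(\sigma_b)=\sum_{a\ne b}\mu_a(\sigma_b-\sigma_a)\,\E_B\big[f[a,B,b]\,\Pi_B(\sigma_b)\big],
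\]
where $B$ is drawn with $p=nq(\sigma_b)$. The same use of the Cauchy--Schwarz inequality gives
\[
|\varepsilon_b|\le\sum_ke^{-n+Ckn/N}\frac{(n\rho)^k}{k!}\sum_{a\ne b}\mu_a\|f[a,\cdot,b]\|_k .
\]
By Minkowski's inequality, \eqref{dd2} and \eqref{poisson}, we get $(\sum_b\mu_b|\varepsilon_b|^2)^{1/2}\le C\sqrt Ne^{-cn}$. Moreover, $\mu_b\ge s\Delta_b$ and $\mu_b\ge-(1-s)\Delta_b$. Hence
\[
\sum_{b:\,\Delta_b\ne0}\frac{\Delta_b^2}{\mu_b}\le\frac1s+\frac1{1-s}=\frac1{s(1-s)}.
\]
Since $\sum_b\Delta_b=0$, it follows that
\begin{equation}\label{remainder}
\Big|\sum_b\Delta_b\big(f(\sigma_b)-\tilde f(\sigma_b)\big)\Big|=\Big|\sum_b\Delta_b\varepsilon_b\Big|\le\frac{C\sqrt Ne^{-cn}}{\sqrt{s(1-s)}}.
\end{equation}

Finally, apply the Cauchy--Pompeiu formula to $\chi\tilde f$. As $G(z)=\sum_b\Delta_b/(z-\sigma_b)$, it gives
\[
\sum_b\Delta_b\tilde f(\sigma_b)=-\frac1\pi\int_\C\big(\tilde f\,\bar\partial\chi+\chi\,\bar\partial\tilde f\big)(z)\,G(z)\,\dd^2z .
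\]
We have $\int_{\supp\chi}|G|\,\dd^2z\le C$, because $\sum_b|\Delta_b|\le2$. By \eqref{ftilde}, the right side is bounded in absolute value by
\[
C\sqrt N\sup_{\supp\nabla\chi}|G|+C\sqrt N\,ne^{-cn}.
\]
Together with \eqref{remainder} and Lemma \ref{lem_identity}, this proves \eqref{goal} for large $N$, and hence Theorem \ref{thm_key}.\qed

\appendix
\section{Supplementary proofs}

\subsection{Proof of Theorem \ref{thm_est}}

Write $(N)_j:=N(N-1)\cdots(N-j+1)$, and let $\sum^*$ denote a sum over distinct sample indices. Define a linear functional $\hat L$ on polynomials of degree less than $N$ by $\hat L(1)=1$ and
\[
\hat L(t^j):=\frac1{(N)_j}\sum^*_{\alpha_1,\dots,\alpha_j}\langle\bu,\by_{\alpha_1}\rangle\langle\by_{\alpha_1},\by_{\alpha_2}\rangle\cdots\langle\by_{\alpha_j},\bu\rangle .
\]
These statistics are invariant. For $z\notin[0,1]$, put
\[
\Xi_\alpha:=\mathbf x_\alpha\mathbf x_\alpha^\top-I,\qquad R:=\Sigma(z-\Sigma)^{-1},\qquad\mathbf a:=\Sigma^{1/2}(z-\Sigma)^{-1}\bu,
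\]
\[
D_j(z):=\frac1{(N)_j}\sum^*_{\alpha_1,\dots,\alpha_j}\mathbf a^\top\Xi_{\alpha_1}R\,\Xi_{\alpha_2}\cdots R\,\Xi_{\alpha_j}\mathbf a .
\]
Substitute $\by_\alpha\by_\alpha^\top=\Sigma+\Sigma^{1/2}\Xi_\alpha\Sigma^{1/2}$ in $\hat L(t^l)$. The terms with exactly $j$ factors $\Xi$ add up to the coefficient of $z^{-l-1}$ in $D_j(z)$. Hence, for a polynomial $p$ and a contour that winds once around $[0,1]$,
\begin{equation}\label{hoeffding}
\hat L(p)-\int p\,\dd\mu_{\Sigma,\bu}=\sum_{j=1}^{\deg p}\frac1{2\pi\ii}\oint p(z)D_j(z)\,\dd z .
\end{equation}

\begin{lem}\label{lem_var}
Let $\kappa:=\tau^{-1}$ and $d:=\dist(z,[0,1])$. For $1\le j<N$,
\[
\E|D_j(z)|^2\le\frac{3\kappa j}{Nd^4}\Big(\frac{N\Phi_\Sigma(z)+2\kappa jd^{-2}}{N-j}\Big)^{j-1}.
\]
\end{lem}

\begin{proof}
The entries of $\Xi\equiv\Xi_1$ on and above the diagonal are uncorrelated. Their variance is $1$ off the diagonal and at most $\kappa$ on it. Let $V$ be a $\C^M$-valued symmetric multilinear function of $j-1$ matrices. Let $V^{(l)}$ be its value at $\Xi_1,\dots,\Xi_j$ with $\Xi_l$ omitted. We claim that for every deterministic matrix $S$ with $M$ columns,
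\begin{equation}\label{step}
\E\Big|\sum_{l=1}^jS\,\Xi_lV^{(l)}\Big|^2\le j\big(\|S\|_{HS}^2+2\kappa j\|S\|^2\big)\,\E|V^{(1)}|^2 .
\end{equation}

Put $B:=S^*S$. A direct computation gives
\[
\E\,\Xi B\Xi=(\Tr B)I+B^\top+\operatorname{diag}\big((\E\Xi_{aa}^2-2)B_{aa}\big)\le(\Tr B+\kappa\|B\|)I .
\]
This bounds the $j$ diagonal terms of the square in \eqref{step}. For the cross term with indices $1$ and $2$, condition on the other matrices. Then $V^{(1)}=L(\Xi_2)$ and $V^{(2)}=L(\Xi_1)$ for the same linear map $L$. Put $\ell_{ab,e}:=\E[\Xi_{ab}L(\Xi)_e]$. The cross term is bounded by
\[
\Big|\sum_{b,e}\sum_{a,a'}B_{aa'}\,\ell_{ab,e}\,\overline{\ell_{a'e,b}}\Big|\le\|B\|\sum_{a,b,e}|\ell_{ab,e}|^2\le2\kappa\|B\|\,\E|L(\Xi)|^2,
\]
by the Cauchy--Schwarz and Bessel inequalities. This proves \eqref{step}.

Let $U$ be the sum of $\mathbf a^\top\Xi_{\alpha_1}R\cdots R\,\Xi_{\alpha_j}\mathbf a$ over all orderings of $\{1,\dots,j\}$. Starting from $V=\mathbf a$, apply \eqref{step} $j-1$ times with $S=R$ and once with $S=\mathbf a^\top$. Since $\|R\|_{HS}^2=N\Phi_\Sigma(z)$ and $\|R\|,|\mathbf a|\le d^{-1}$, we get
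\[
\E|U|^2\le j!\cdot3\kappa jd^{-4}\big(N\Phi_\Sigma(z)+2\kappa jd^{-2}\big)^{j-1}.
\]
The contributions to $D_j$ of different index sets are orthogonal, so $\E|D_j|^2=\E|U|^2/(j!\,(N)_j)$. The lemma follows.
\end{proof}

For part (i), fix a contour in $\mathcal K_H^{r/2}\setminus\mathcal K_H$ that winds once around $[0,1]$. By (G1), $\Phi_{\gamma,H}<1$ on it. If $r_1$ is small, then $\Phi_\Sigma\le1-c$ on it as well. For $j\le(\log N)^2$ and large $N$, Lemma \ref{lem_var} gives $\E|D_j|^2\le Cj(1-c/2)^j/N$ on the contour.

By (G2) and the Bernstein--Walsh theorem \cite{Ransford}, there is a polynomial $p$ of degree at most $(\log N)^2$ with $|p-\phi|\le N^{-1}\sup_D|\phi|$ on $\overline{\mathcal K_H^{r/2}}$. This holds for all large $N$, uniformly in $\phi$. Set $\hat L(\phi):=\hat L(p)$. Then \eqref{hoeffding} and Minkowski's inequality prove (i).

For part (ii), use \eqref{hoeffding} on the circle $|z|=2$. For each fixed $j$, the statistic $\hat L(t^j)$ has mean squared error at most $C_j/N$. Averaging it over $\bu=\mathbf e_1,\dots,\mathbf e_M$ estimates the $j$-th moment of $H_\Sigma$ with the same bound.

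By compactness, there are $j_0$ and $r'>0$ such that two probability measures on $[0,1]$ whose first $j_0$ moments differ by at most $3r'$ are within $r$ in $W_1$. Fix a finite set of measures that approximates these moments of every probability measure to within $r'$. Let $\hat H$ be the member that fits the $j_0$ estimates best in the maximum norm. Chebyshev's inequality gives (ii).\qed

\subsection{Proof of Theorem \ref{thm_const}}

For a compactly supported probability measure $\nu$ on $\R$, put $\Omega_\nu:=\{z:\int|z-t|^{-2}\nu(\dd t)>1\}$. Its components are symmetric and simply connected. Biane \cite{Biane} showed that $\omega\mapsto\omega+\int(\omega-t)^{-1}\nu(\dd t)$ maps $\C_+\setminus\overline{\Omega_\nu}$ conformally onto $\C_+$.

\begin{lem}\label{lem_radius}
The conformal radius of $\Omega_\nu$ at any of its real points is at most $2\sqrt2/e$. Equality holds at $0$ for the probability measure $\nu_*$ in \eqref{nustar}, and $\Omega_{\nu_*}\cap\R=(-\sqrt2,\sqrt2)$.
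\end{lem}

\begin{proof}
Let $a:=\sqrt2$, and consider the Schwarz--Christoffel map
\[
z_*(\omega):=\sqrt{\omega^2-a^2}+a\arcsin(a/\omega),\qquad z_*'(\omega)=\sqrt{\omega^2-a^2}/\omega .
\]
It sends $\C_+$ conformally onto $\C_+\cup\{|\Re z|<\pi a/2\}$. We have $\Re z_*\ge\pi a/2$ on $(0,\infty)$ and $\Re z_*\le-\pi a/2$ on $(-\infty,0)$. Moreover,
\begin{equation}\label{zstar}
z_*(\omega)=\omega+\frac1\omega+O(\omega^{-3})\quad(\omega\to\infty),\qquad z_*(\omega)=\frac{\pi a}2+\ii a\log\frac{e\omega}{2a}+o(1)\quad(\omega\to0).
\end{equation}
On $\R$, the function $-\pi^{-1}\Im z_*$ is the density in \eqref{nustar}. Hence $z_*(\omega)=\omega+\int(\omega-t)^{-1}\nu_*(\dd t)$, and $\nu_*$ has mass one.

It follows that $\Omega_{\nu_*}\cap\C_+=\{\Im z_*<0\}$ and $\Omega_{\nu_*}\cap\R=(-a,a)$. The function $\exp((z_*-\pi a/2)/(\ii a))$ maps $\Omega_{\nu_*}\cap\C_+$ onto the upper half of the unit disc. By reflection it extends to a Riemann map of $\Omega_{\nu_*}$. By \eqref{zstar}, the conformal radius at $0$ is $2a/e$.

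For general $\nu$, translate so that the given point is $0$. Let $\phi$ be the conformal map of the unit disc onto the component containing $0$, with $\phi(0)=0$ and $\phi'(0)=r>0$. Let $\omega(\lambda)=\lambda-\lambda^{-1}+O(\lambda^{-2})$ be the inverse of Biane's map. Then $\Theta:=z_*\circ\omega$ satisfies $\Theta(\lambda)=\lambda+O(\lambda^{-2})$. Consider the disjoint sets
\[
U_1:=z_*\circ\phi\big(\C_+\cap\{\epsilon<|w|<1\}\big),\qquad U_2:=\Theta\big(\C_+\cap\{|\lambda|<R\}\big).
\]
We let $R\to\infty$ first and then $\epsilon\to0$.

By \eqref{zstar}, both sets lie in the union of a half-disc of radius $R+O(R^{-2})$ and a rectangle of width $\pi a$ and depth $a\log(2a/(er\epsilon))+o(1)$. Therefore
\begin{equation}\label{area}
\operatorname{Area}(U_1)+\operatorname{Area}(U_2)\le\frac{\pi R^2}2+\pi a^2\log\frac{2a}{er\epsilon}+o(1).
\end{equation}

Under $\phi$, each upper semicircle $|w|=\text{const}$ becomes an arc joining the positive to the negative real axis. Its image under $z_*$ thus has length at least $\pi a$. The Cauchy--Schwarz inequality in polar coordinates gives $\operatorname{Area}(U_1)\ge\pi a^2\log(1/\epsilon)$.

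Next, $|\Theta'|^2\ge1+2\Re(\Theta'-1)$. Integrating along horizontal chords of the half-disc, and using $\Theta(\lambda)-\lambda=O(R^{-2})$ at their endpoints, we find $\operatorname{Area}(U_2)\ge\pi R^2/2-O(R^{-1})$. Comparison with \eqref{area} gives $r\le2a/e$.
\end{proof}

\begin{proof}[Proof of \eqref{smallg}]
We may assume $H\ne\delta_0$. The measure $\gamma t^2H(\dd t)$ has mass $s\in(0,\gamma]$, so $\Omega_{\gamma,H}=\sqrt s\,\Omega_\nu$ for a probability measure $\nu$. The strip $\mathbb S$ has conformal radius $4/\pi$ at $0$. By the Schwarz lemma and Lemma \ref{lem_radius}, every admissible $\varphi$ satisfies
\[
\pi|\varphi'(0)|\le\frac{\pi^2}4\cdot\frac{2\sqrt2}e\sqrt\gamma=\frac{\pi^2\sqrt\gamma}{\sqrt2\,e}.
\]

For the lower bound we may assume $\gamma<1/8$. Put $b:=\sqrt\gamma(1-2\sqrt{2\gamma})$ and $x_0:=1-\sqrt2b$. Let $H$ be the image of $\nu_*$ under $t\mapsto x_0+bt$. Its support lies in $[1-2\sqrt{2\gamma},1]$, where $\gamma t^2\ge b^2$. Hence $\Omega_{\gamma,H}\supset x_0+b\,\Omega_{\nu_*}$. Let $\phi$ be the conformal map of the unit disc onto $\Omega_{\nu_*}$ with $\phi(0)=0$ and $\phi'(0)>0$. Then $\varphi(w):=x_0+b\,\phi(\tanh(\pi w/4))$ is admissible, and $\pi\varphi'(0)=\pi^2b/(\sqrt2e)$.
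\end{proof}

\begin{proof}[Proof of \eqref{largeg}]
For the lower bound we may assume $\gamma>1$. Take $H=\delta_1$ and $\varphi(w)=\frac12(1+\sin\ell w)$ with $\ell=\frac12\log\gamma$. On $\mathbb S$ we have $|\varphi-1|\le\frac12(1+\cosh\ell)<\sqrt\gamma$. So $\varphi$ is admissible, and $\pi\varphi'(0)=\frac\pi4\log\gamma$.

For the upper bound, let $\varphi$ be admissible for some $H$, and set $\phi:=2\varphi-1$. By (G1), $\phi$ takes values in the ellipse with foci $\pm1$ and major semi-axis $\cosh\ell':=1+2\sqrt\gamma$. The function $|\Im\arccos\phi|$ is subharmonic on $\mathbb S$, is bounded by $\ell'$, and vanishes on $\R$. It is therefore at most $\ell'|\Im w|$.

If $|\phi(0)|<1$, this gives $|\phi'(0)|\le\ell'\sqrt{1-\phi(0)^2}\le\ell'$. If $|\phi(0)|=1$, then $\phi'(0)=0$. Thus $\pi|\varphi'(0)|\le\frac\pi2\ell'\le\frac\pi2\log(2+4\sqrt\gamma)$.
\end{proof}

\begin{thebibliography}{99}
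\small
\bibitem{BMP} Z. D. Bai, B. Q. Miao and G. M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35 (2007).
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).
\bibitem{BM} D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint (2018).
\bibitem{Bhat} A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8 (1946).
\bibitem{Biane} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997).
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011).
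\bibitem{DeVL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19 (1991).
\bibitem{HLP} S. Hong, W. Li and G. Pan. High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.
\bibitem{Jenkins} J. A. Jenkins. \emph{Univalent Functions and Conformal Mapping}. Springer, 1958.
\bibitem{KY} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169 (2017).
\bibitem{Kol} V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23 (2021).
\bibitem{KLN} V. Koltchinskii, M. L\"offler and R. Nickl. Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.} 48 (2020).
\bibitem{KV17} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45 (2017).
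\bibitem{KV18} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999).
\bibitem{LP} Z. Lin and G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.
\bibitem{Lu} J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\bibitem{Mestre} X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54 (2008).
\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41 (2013).
\bibitem{Procesi} C. Procesi. The invariant theory of $n\times n$ matrices. \emph{Adv. Math.} 19 (1976).
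\bibitem{Ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Sil} J. W. Silverstein. Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. \emph{Ann. Probab.} 18 (1990).
\bibitem{SC} J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54 (1995).
\bibitem{XYY} H. Xi, F. Yang and J. Yin. Convergence of eigenvector empirical spectral distribution of sample covariance matrices. \emph{Ann. Statist.} 48 (2020); arXiv:1705.03954.
\bibitem{XQB} N. Xia, Y. Qin and Z. Bai. Convergence rates of eigenvector empirical spectral distribution of large dimensional sample covariance matrix. \emph{Ann. Statist.} 41 (2013).
\bibitem{Yang} F. Yang. Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.
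\end{thebibliography}

\end{document}
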